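\documentclass[a4paper]{article}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eop}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{Robust Consensus Tracking under Switching Connected Topologies: A Short Proof without Regulator Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract} We give a short, self-contained proof of Tang's state and output feedback theorems on robust consensus tracking for heterogeneous linear agents with small constant parameter errors. The hypotheses and controllers are the original ones. The leader is observable, and the nominal followers are controllable, observable, and satisfy the transmission zero condition. The network switches among finitely many graphs, each rooted at the leader and undirected among the followers. The proof applies the leader's minimal polynomial to the closed loop as a differential operator. Up to a decaying term, this exhibits the tracking error as part of the state of a stable autonomous system, so no regulator equation has to be solved.

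\section{Introduction}

In consensus tracking, a group of followers must reproduce the output of a leader that only some of them can observe \cite{ren}. Under switching topologies, the problem was treated by Lyapunov methods for integrators in \cite{hong} and for identical linear agents in \cite{ni}.

For heterogeneous agents, the usual framework is output regulation \cite{huang,cai}. Distributed observers were used for exactly known agents in \cite{su1,su2}, and internal models for uncertain agents in \cite{wang,su3,wanghan}. Tang \cite{tang} combined the two devices. His Theorems 1 and 2 give robust tracking by state and by output feedback over switching connected graphs, for followers that need not be square and a leader that need not be stable.

The proof in \cite{tang} follows the standard route. It solves a Sylvester equation for the steady state of the perturbed loop. It then invokes the internal model lemma \cite[Lemma 1.27]{huang} to see that the solution satisfies the regulator equations, shifts coordinates, and applies input-to-state stability results. These steps are carried out once for each controller. The gains come from pole placement and a feasibility theorem for linear matrix inequalities, and the observer is analyzed by diagonalizing each graph matrix. The passage through Sylvester and regulator equations remains standard in recent work; see, for example, the discrete-time treatment in \cite{gul}.

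Our aim is to prove both theorems of \cite{tang} directly. There are two simplifications.
\begin{itemize}
\item One differentiation replaces the steady-state construction. If $\alpha$ is the minimal polynomial of the leader, the operator $\alpha(d/dt)$ annihilates the leader's state and turns certain controller coordinates into the tracking error. This takes a few lines (Lemma \ref{lem:track}) and covers both controllers.
\item One integral formula (Lemma \ref{lem:gram}) supplies every gain, and the same lemma gives convergence of the distributed observer. Pole placement, the feasibility theorem, and the diagonalizations are not needed.
\end{itemize}

Both tools are classical. Differentiating a single feedback loop with the annihilator of its reference is the error-space method \cite{franklin} for the robust servomechanism problem \cite{davisongoldenberg,davison}. Here the observer state is generally not differentiable at switching instants, so we split off the observer error first. The integral is Kleinman's finite-horizon Gramian \cite{kleinman} with an exponential weight as in \cite{slemrod}. Weighted Gramians have also been used for switching networks, recently in \cite{chen}. The common Lyapunov function is the one in \cite{tang}, and the eigenvector test is due to Hautus \cite{hautus}. Our contribution is the resulting short proof, which does not rely on any of the cited results.

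Section 2 states the problem and Section 3 contains the whole proof. Section 4 works an example by hand, and Section 5 concludes.

Notations: $\otimes$ is the Kronecker product, $\col$ stacks its arguments, and $\partial=d/dt$. Symmetric matrices are ordered as quadratic forms. Eigenvectors may be complex. A function $f$ on $[0,\infty)$ \emph{decays} if $\|f(t)\|\le c_1\ee^{-c_2t}$ for some $c_1,c_2>0$. The convolution of two decaying functions decays, since it has a bound of the form $c_1t\ee^{-c_2t}$. A matrix $M$ is Hurwitz if its eigenvalues have negative real parts, or equivalently if $\ee^{Mt}$ decays.

\section{Problem Formulation}

The setting is that of \cite{tang}. The followers are
\begin{equation}\label{sys:follower}
\dot x_i=A_i(w)x_i+B_i(w)u_i,\qquad y_i=C_i(w)x_i+D_i(w)u_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{p_i}$, $y_i\in\mathbb R^q$. Here $A_i(w)=A_i+\Delta A_i$, and similarly for the other matrices. The constant vector $w$ lists the entries of all the perturbations. Each $(A_i,B_i)$ is controllable and each $(C_i,A_i)$ is observable. The leader is
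\begin{equation}\label{sys:leader}
\dot v=Sv,\qquad y_0=-Fv,\qquad v\in\mathbb R^m,
\end{equation}
with $(F,S)$ observable. The eigenvalues of $S$ may lie anywhere in the complex plane.

A communication graph has nodes $0,1,\dots,N$, where $0$ is the leader. Its weights are $a_{ij}\ge0$, with $a_{ii}=a_{0i}=0$, and $a_{ij}>0$ means that there is an edge from $j$ to $i$. Its matrix $H\in\mathbb R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\ne j$.

At time $t$ the graph is $\mathcal G_{\sigma(t)}$, one of $\mathcal G_1,\dots,\mathcal G_\kappa$, whose matrices are $H_1,\dots,H_\kappa$. The signal $\sigma$ is piecewise constant, with finitely many switches in each bounded interval. This includes the dwell-time signals of \cite{tang}.

\begin{assumption}\label{ass:graph}
In each $\mathcal G_k$ there is a path from node $0$ to every follower, and $a_{ij}=a_{ji}$ for $i,j\ge1$.
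\end{assumption}

The robust consensus tracking problem is the following. {\it Find a distributed control law and an open neighborhood $W$ of $w=0$ such that, for every $w\in W$ and all initial states, the errors $e_i=y_i-y_0=y_i+Fv$ tend to zero.}

The remaining hypothesis is the transmission zero condition.
\begin{assumption}\label{ass:zero}
For every $i$ and every eigenvalue $\lambda$ of $S$,
\[
\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\ C_i&D_i\end{bmatrix}=n_i+q.
\]
\end{assumption}

\begin{remark}\label{rem:eig}
If $(C,A)$ is observable, no eigenvector of $A$ lies in $\ker C$, because every $CA^k$ would annihilate it. Dually, if $(A,B)$ is controllable, no left eigenvector $\phi$ of $A$ satisfies $\phi B=0$. We use observability and controllability only in this way.
\end{remark}

\section{Main Results}

As in \cite{tang}, follower $i$ estimates $v$ with the distributed observer
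\begin{equation}\label{sys:observer}
\dot\eta_i=S\eta_i-L_0F\sum_{j=0}^Na_{ij}(t)(\eta_i-\eta_j),\qquad \eta_0=v.
\end{equation}
The first lemma provides $L_0$ and all the other gains.

\begin{lemma}\label{lem:gram}
Let $A$ and $C$ be real matrices such that no eigenvector of $A$ lies in $\ker C$. Then there is a symmetric $P>0$ with
\begin{equation}\label{eq:lyap}
PA+A^TP<2C^TC.
\end{equation}
For any such $P$ and any piecewise constant symmetric $H(t)\ge I$, all solutions of
\[
\dot x=\bigl(I\otimes A-H(t)\otimes P^{-1}C^TC\bigr)x
\]
decay. In particular, $A-P^{-1}C^TC$ is Hurwitz.
\end{lemma}
{\bf Proof}: Put
\[
R(t)=\ee^{-t}\,\ee^{-A^Tt}C^TC\ee^{-At}\ge0,\qquad P=\int_0^1R(t)\,dt.
\]
The complex kernel of $P$ consists of the $x$ with $C\ee^{-At}x=0$ on $[0,1]$. It lies in $\ker C$ (set $t=0$) and is $A$-invariant (differentiate). If it were nonzero, it would contain an eigenvector of $A$. Hence $P>0$. Integrating $\dot R=-R-A^TR-RA$ gives
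\[
PA+A^TP=C^TC-R(1)-P<2C^TC.
\]
Now let $P>0$ be any solution of \eqref{eq:lyap}, and let $V=x^T(I\otimes P)x$. Since $(H(t)-I)\otimes C^TC\ge0$, between switches we have
\[
\dot V\le x^T\bigl(I\otimes(PA+A^TP-2C^TC)\bigr)x\le-cV
\]
with a fixed $c>0$. As $V$ is continuous, $x$ decays. The last claim is the scalar case $H=1$. \eop

\begin{lemma}\label{lem:observer}
Under Assumption \ref{ass:graph}, $\bar\lambda=\min_k\lambda_{\min}(H_k)$ is positive. Let $L_0=\mu P^{-1}F^T$, where $\mu\ge1/\bar\lambda$ and $P>0$ solves \eqref{eq:lyap} for $(C,A)=(F,S)$. Then every $\eta_i-v$ decays.
\end{lemma}
{\bf Proof}: For $s\in\mathbb R^N$ and $s_0=0$, the weights of $\mathcal G_k$ satisfy
\[
s^TH_ks=\sum_{0\le j<i\le N}a_{ij}(s_i-s_j)^2.
\]
If this vanishes, $s_i$ is constant along every path from node $0$, so $s=0$. Thus $\bar\lambda>0$. The vector $\bar\eta=\col(\eta_1-v,\dots,\eta_N-v)$ obeys
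\[
\dot{\bar\eta}=\bigl(I\otimes S-\mu H_{\sigma(t)}\otimes P^{-1}F^TF\bigr)\bar\eta,
\]
and Lemma \ref{lem:gram} applies because $\mu H_{\sigma(t)}\ge I$. \eop

\medskip
We turn to the controllers. Let $\alpha(s)=s^d+\alpha_1s^{d-1}+\dots+\alpha_d$ be the minimal polynomial of $S$. The internal model is $G_1=I_q\otimes\beta$, $G_2=I_q\otimes\gamma$, where
\[
\beta=\left[\begin{array}{c|c}0&I_{d-1}\\ \hline -\alpha_d&-\alpha_{d-1}\ \cdots\ -\alpha_1\end{array}\right],\qquad \gamma=\col(0,\dots,0,1).
\]
This is the controllable companion form. So $(G_1,G_2)$ is controllable, and the eigenvalues of $G_1$ are the roots of $\alpha$, that is, the eigenvalues of $S$.

For $\xi\in\mathbb R^{qd}$, let $\theta\in\mathbb R^q$ collect the first entry of each of its $q$ blocks. In the system $\dot\xi=G_1\xi+G_2f$, each later entry of a block is the derivative of the entry before it. The last rows of the blocks therefore give
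\begin{equation}\label{eq:companion}
\dot\xi=G_1\xi+G_2f\quad\Longrightarrow\quad \alpha(\partial)\theta=f.
\end{equation}

The state feedback law of \cite{tang} consists of \eqref{sys:observer} and
\begin{equation}\label{ctr:state}
u_i=K_{1i}x_i+K_{2i}\xi_i,\qquad \dot\xi_i=G_1\xi_i+G_2(y_i+F\eta_i).
\end{equation}
Its gains are required to make $A_{ci}=\hat A_i+\hat B_i[K_{1i}\ \ K_{2i}]$ Hurwitz, where
\[
\hat A_i=\begin{bmatrix}A_i&0\\ G_2C_i&G_1\end{bmatrix},\qquad
\hat B_i=\begin{bmatrix}B_i\\ G_2D_i\end{bmatrix}.
\]

Such gains exist under Assumption \ref{ass:zero}. Indeed, suppose that a row vector satisfies $[\phi\ \ \psi]\hat A_i=\lambda[\phi\ \ \psi]$ and $[\phi\ \ \psi]\hat B_i=0$. This means
\[
\psi G_1=\lambda\psi,\qquad
[\phi\ \ \psi G_2]\begin{bmatrix}A_i-\lambda I&B_i\\ C_i&D_i\end{bmatrix}=0.
\]
If $\psi\ne0$, then $\lambda$ is an eigenvalue of $S$, and Assumption \ref{ass:zero} forces $\psi G_2=0$. This contradicts the controllability of $(G_1,G_2)$. So $\psi=0$, and then $\phi=0$ by the controllability of $(A_i,B_i)$. Lemma \ref{lem:gram} therefore applies to $(C,A)=(\hat B_i^T,\hat A_i^T)$ and yields a matrix $P_i$. After transposing, we see that $[K_{1i}\ \ K_{2i}]=-\hat B_i^TP_i^{-1}$ makes $A_{ci}$ Hurwitz.

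The next lemma takes the place of the regulator equations.

\begin{lemma}\label{lem:track}
Let $\dot z=Mz+Er$, $y=Cz$ be a time-invariant system with $M$ Hurwitz and $r$ continuous. Suppose that $z$ has a subvector $\xi$ whose equation is
\[
\dot\xi=G_1\xi+G_2(Cz+Fr).
\]
If $\dot v=Sv$ and $r-v$ decays, then $y+Fv$ decays for every $z(0)$.
\end{lemma}
{\bf Proof}: Replacing the input $r$ by $v$, with the same $z(0)$, subtracts from $z(t)$ the decaying term
\[
\int_0^t\ee^{M(t-\tau)}E\bigl(r(\tau)-v(\tau)\bigr)\,d\tau.
\]
So we may assume $r=v$, and then $z$ is smooth. Apply $\alpha(\partial)$ to $\dot z=Mz+Ev$. Since $\alpha(\partial)v=\alpha(S)v=0$, the function $\rho=\alpha(\partial)z$ satisfies
\[
\dot\rho=M\rho,
\]
and hence decays. By \eqref{eq:companion}, $y+Fv=\alpha(\partial)\theta$, which is a subvector of $\rho$. \eop

\medskip
Both theorems now follow.

\begin{theorem}\label{thm:state}
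For the system of Section 2 under Assumptions \ref{ass:graph} and \ref{ass:zero}, there exist $L_0$ as in Lemma \ref{lem:observer} and $K_{1i},K_{2i}$ making every $A_{ci}$ Hurwitz. For any such gains, the law \eqref{sys:observer}, \eqref{ctr:state} solves the robust consensus tracking problem, and the errors tend to zero exponentially.
\end{theorem}
{\bf Proof}: The gains were constructed above. With $z=\col(x_i,\xi_i)$, equations \eqref{sys:follower} and \eqref{ctr:state} read
\[
\dot z=M_i(w)z+\col(0,G_2F)\eta_i,
\]
and $y_i$ is a linear function of $z$. The matrix $M_i(w)$ is continuous in $w$, and $M_i(0)=A_{ci}$. By continuity of eigenvalues,
\[
W=\{w:\ M_1(w),\dots,M_N(w)\text{ are Hurwitz}\}
\]
is an open neighborhood of $0$. By Lemma \ref{lem:observer}, $\eta_i-v$ decays. For $w\in W$, Lemma \ref{lem:track} with $r=\eta_i$ shows that $e_i=y_i+Fv$ decays. \eop

\medskip
When $x_i$ is not measured, the law of \cite{tang} consists of \eqref{sys:observer} and
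\begin{equation}\label{ctr:output}
\begin{split}
u_i&=K_{1i}\zeta_i+K_{2i}\xi_i,\\
\dot\zeta_i&=A_i\zeta_i+B_iu_i+K_{3i}(y_i-C_i\zeta_i-D_iu_i),\\
\dot\xi_i&=G_1\xi_i+G_2(y_i+F\eta_i).
\end{split}
\end{equation}

\begin{theorem}\label{thm:output}
Under the hypotheses of Theorem \ref{thm:state}, there exist $K_{3i}$ making every $A_i-K_{3i}C_i$ Hurwitz. For any such $K_{3i}$ and any gains as in Theorem \ref{thm:state}, the law \eqref{sys:observer}, \eqref{ctr:output} solves the robust consensus tracking problem, and the errors tend to zero exponentially.
\end{theorem}
{\bf Proof}: Lemma \ref{lem:gram}, applied to $(C_i,A_i)$, provides $K_{3i}$. In the coordinates $z=\col(x_i,\xi_i,\zeta_i-x_i)$, the loop \eqref{sys:follower}, \eqref{ctr:output} again has the form in Lemma \ref{lem:track}, with $r=\eta_i$ and $y=y_i$. Its state matrix $M_i(w)$ is continuous in $w$, and
\[
M_i(0)=\begin{bmatrix}A_{ci}&\hat B_iK_{1i}\\ 0&A_i-K_{3i}C_i\end{bmatrix}
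\]
is Hurwitz. Define $W$ from these matrices and conclude as in Theorem \ref{thm:state}. \eop

\begin{remark}
These statements contain Theorems 1 and 2 of \cite{tang}, for every choice of gains allowed there. The set $W$ does not depend on $\sigma$. It contains every perturbation, small or not, for which all the local loops remain Hurwitz.
\end{remark}

\begin{remark}
Unique solvability of the Sylvester equation requires $M_i(w)$ and $S$ to have disjoint spectra. Lemma \ref{lem:track} needs no such condition, and it covers cases in which the regulator equations of \cite[Lemma 3]{tang} have no solution. For instance, take $w=0$, $A_i=D_i=0$, $B_i=C_i=1$, $S=F=-1$, $K_{1i}=-2$ and $K_{2i}=0$. Then $A_{ci}$ has eigenvalues $-2$ and $-1$, but those equations demand both $-X=-2X$ and $X=1$.
\end{remark}

\section{Example}

We take the leader and the two graphs from the example in \cite{tang}, with unit weights:
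\[
S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad F=[1\ \ 0],\quad
H_1=\begin{bmatrix}2&-1&0\\-1&1&0\\0&0&1\end{bmatrix},\quad
H_2=\begin{bmatrix}1&0&0\\0&2&-1\\0&-1&1\end{bmatrix}.
\]
Here $\alpha(s)=s^2+1$ and $\bar\lambda=(3-\sqrt5)/2>1/3$. The matrix $P=\left[\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right]$ satisfies $PS+S^TP-2F^TF=-I$. With $\mu=3$ we get $L_0=\col(4,2)$.

Let the three followers be $\dot x_i=y_i=g_i(x_i+u_i)$, where each unknown $g_i$ has nominal value $1$. Choose $K_{1i}=-2$ and $K_{2i}=[-2\ \ {-2}]$. With $\xi_i=\col(\theta_i,\dot\theta_i)$, the loop under \eqref{ctr:state} is
\[
\dot x_i=-g_i(x_i+2\theta_i+2\dot\theta_i),\qquad \ddot\theta_i+\theta_i=\dot x_i+F\eta_i.
\]
When $\eta_i=v$, the vector in Lemma \ref{lem:track} is $\rho=\col(\ddot x_i+x_i,\ e_i,\ \dot e_i)$. It satisfies the unforced loop equations, whose characteristic polynomial is
\[
s^3+3g_is^2+(1+2g_i)s+g_i.
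\]
By the Routh--Hurwitz test, this polynomial is stable exactly when $g_i>0$. Hence all three followers track the leader for all positive $g_i$, all initial states, and every switching signal allowed in Section 2.

\section{Conclusions}

Under their original hypotheses, both robust tracking theorems of \cite{tang} follow from one Gramian and one differentiation. The Gramian stabilizes the distributed observer and the nominal loops. The operator $\alpha(d/dt)$ then turns stability of a perturbed loop into tracking, without any computation of its steady state. The network enters only through the decay of $\eta_i-v$, so the same proof applies to any other exponentially convergent distributed observer.

\end{document}
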